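# The converse of the convexity principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Polyak's convexity principle, a control-affine system with controllable linearization has convex reachable sets under small $L_2$ bounds on the control. We ask whether convexity, in turn, forces the linearization to be controllable. Assuming that the reachable sets have interior points, we prove that it does for smooth time-invariant driftless systems satisfying Hörmander's condition, for analytic planar systems, and for two classes of analytic systems in any dimension. No assumption on singular controls is made. In particular, small sub-Riemannian balls are convex in a chart only if the metric is Riemannian at their center. For smooth time-varying systems the converse fails: a planar system with uncontrollable linearization can have a nondegenerate ellipse as its reachable set at every energy. We also find all matrices $M$ for which $\det(I+M\Delta)$ has a convex value set on small real Frobenius balls.

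**Keywords:** Convexity, critical point, reachable set, controllability, sub-Riemannian ball, value set.

**Mathematical subject classification:** 93B03, 52A20, 49K15, 53C17, 15A15.

## 1 Introduction

Convexity of a reachable set turns necessary optimality conditions into sufficient ones. A general source of such convexity is Polyak's principle [1, Theorem 1]: if a $C^{1,1}$ map between Hilbert spaces has surjective derivative at a point, then it sends all sufficiently small balls centered there onto convex sets. For a control system, surjectivity means that the linearization is controllable [1, 2].

The principle has been extended to Banach spaces [3] and multifunctions [4], and sharpened for quadratic maps [5] and flows [6]. These extensions concern regular points. At a critical point convexity can survive; for instance, $w\mapsto w^2$ maps discs centered at $0\in\mathbf C$ onto discs. This suggests a question which we have not seen posed: *in the applications of the principle, is regularity necessary?*

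The closest earlier results belong to sub-Riemannian geometry. Balls of the Heisenberg group are visibly nonconvex, and singularities of small spheres are a classical subject [7]. Their study is obstructed by abnormal minimizers, and regularity theorems impose corank or index conditions on them [8, 9]. We need no such conditions. We borrow two ideas from that field: homogeneous approximation [10], and comparison of a sphere with the set of initial covectors of its extremals [7].

Section 2 states the converse principle for control-affine systems, proves its simplest case, and gives the smooth counterexample. Section 3 shows how convexity forces every normal extremal of an approximating system to be optimal. Section 4 derives a contradiction from the Borsuk–Ulam theorem. Section 5 answers the same question for the value set of a determinant. One class of analytic systems remains open; it is described in Section 6.

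## 2 The converse principle

Consider the system
$$\dot x=f(t,x)+G(t,x)u,\qquad x(0)=x^0,\quad x\in\mathbf R^n,\quad u\in\mathbf R^m,\tag{1}$$
where $f,G$ are $C^\infty$ and the solution with $u=0$ exists on $[0,T]$. We call (1) *analytic* if $f,G$ are real analytic in $(t,x)$. The endpoint map $E(u)=x(T)$ is smooth near the origin of $L_2([0,T],\mathbf R^m)$. Put
$$R_\varepsilon=\{E(u):\|u\|\le\varepsilon\},\qquad V=\operatorname{Im}E'(0),\qquad k=\dim V.$$
The linearization is controllable when $k=n$. The *order* $r\ge2$ of the system is the lowest degree of a Taylor term of $E-E(0)$ that does not take all its values in $V$. If there is no such term, $r=\infty$.

We compare three properties:

(i) $R_\varepsilon\subset E(0)+V$ for all small $\varepsilon$;

(ii) $R_\varepsilon$ is convex for all small $\varepsilon$;

(iii) $R_{\varepsilon_i}$ is convex for some sequence $\varepsilon_i\downarrow0$.

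Polyak's principle, applied with target space $V$, gives (i)⇒(ii). The implication (ii)⇒(iii) is trivial. If the sets $R_\varepsilon$ have interior points, (i) says exactly that the linearization is controllable.

**Theorem 1.** *Properties* (i), (ii), (iii) *are equivalent in each of the following cases:*

*a) $f=0$, $G$ does not depend on $t$, and the columns of $G$ with their iterated Lie brackets span $\mathbf R^n$ at $x^0$;*

*b) the system is analytic and $\operatorname{rank}G(0,x^0)=k$;*

*c) the system is analytic, and $k\le1$ or $n=2$;*

*d) the system is analytic and its order is even.*

Case b) includes time-invariant analytic systems at an equilibrium where the Jacobian of $f$ preserves the range of $G$. Case d) includes every analytic system whose second variation has a component transverse to $V$. In case a), $R_\varepsilon$ is the closed sub-Riemannian ball of radius $\varepsilon\sqrt T$, so we obtain the following.

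**Corollary.** *Fix a smooth chart around a point of a sub-Riemannian manifold. If the horizontal space at that point is not the whole tangent space, then every sufficiently small closed ball centered there is nonconvex in the chart.*

The proof of Theorem 1 starts with two reductions.

**Lemma 1.** *Let $X$ be a Hilbert space, $\Lambda:X\to\mathbf R^k$ a bounded linear map, and $z:X\to\mathbf R$ a sequentially weakly continuous homogeneous polynomial of degree $r$. Suppose that*
$$F(u)=\big(\Lambda u+o(\|u\|),\ z(u)+o(\|u\|^r)\big)\tag{2}$$
*and that $F$ maps the balls $\|u\|\le\varepsilon_i$, $\varepsilon_i\downarrow0$, onto convex sets. Then*
$$K=\{(\Lambda u,z(u)):\|u\|\le1\}$$
*is compact and convex. If $r$ is even, both the maximum and the minimum of $z$ on the unit ball are attained in $\ker\Lambda$.*

**Proof.** The set $K$ is compact by weak compactness of the ball. Divide the two components of the $i$-th image by $\varepsilon_i$ and $\varepsilon_i^r$. The resulting convex sets converge to $K$ in Hausdorff distance, so $K$ is convex. If $r$ is even and $(x,s)\in K$, then $(-x,s)\in K$, and hence $(0,s)\in K$. □

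A *model* of order $r$ consists of a $k\times m$ matrix $B(t)$, $k\geq1$, and a vector $a(t,\xi)\in\mathbf R^m$ of forms of degree $r-1$ in $\xi\in\mathbf R^k$. All coefficients are continuous in $t$. We set
$$\xi(t)=\Lambda_tu=\int_0^tB(s)u(s)\,ds,\qquad z_t(u)=\int_0^ta(s,\xi(s))\cdot u(s)\,ds,$$
and require $\Lambda_t$ to be onto for every $t>0$. Write $\Lambda=\Lambda_T$, $z=z_T$, and $\|u\|_{(t)}$ for the $L_2$ norm on $[0,t]$. Weak convergence of controls implies uniform convergence of $\xi$, so $z$ is sequentially weakly continuous.

**Lemma 2.** *Suppose that* (1) *is analytic or is as in case a), and that* (i) *fails. Then $r<\infty$, and the composition of $E$ with some affine map has the form* (2) *for a model of order $r$ with $z\not\equiv0$. The coefficients of this model are analytic in $t$, and $\operatorname{rank}B(0)=\operatorname{rank}G(0,x^0)$.*

**Proof.** Let $\Phi_t$ be the flow of $f$ from time $t$ to time $T$, and put $y(t)=\Phi_t(x(t))-E(0)$. Then
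$$\dot y=g(t,y)u,\qquad y(0)=0,\qquad y(T)=E(u)-E(0),$$
where $g$ is the push-forward of $G$. The ranges of the matrices $g(t,0)$ span $V$. Split $y=(y_1,y_2)\in V\times V^\perp$ and $g=(g_1,g_2)$, and put $B(t)=g_1(t,0)$. This matrix is analytic in $t$, being constant in case a). Hence every $\Lambda_t$, $t>0$, maps onto $V$.

Suppose that $y_1\mapsto g_2(t,y_1,0)$ vanishes to infinite order at $0$ for every $t$. In the analytic case, $V$ is then locally invariant and (i) holds. In case a), the vector fields with this property form a Lie algebra, so $V=\mathbf R^n$ and (i) holds again.

Thus $k\ge1$, and there is a lowest Taylor term in $y_1$ which is not identically zero. Denote its degree by $r-1\ge1$; we shall see that this $r$ is the order. Let $a(t,y_1)^T$ be one of its nonzero rows. Uniformly in $t$,
$$y=O(\|u\|),\qquad y_1=\xi+O(\|u\|^2),\qquad |g_2|\le C(|y_1|^{r-1}+|y_2|).$$
Gronwall's inequality gives $y_2=O(\|u\|^r)$. The selected coordinate of $y_2(T)$ is therefore $z(u)+O(\|u\|^{r+1})$.

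Finally, suppose $z\equiv0$. Steer $\xi$ to any point $x$ at a time $t\in(0,T)$, apply a constant control $v$ for a short time, and then apply zero. Differentiating $z$ with respect to that short time gives $a(t,x)\cdot v=0$. So $a\equiv0$, a contradiction. Hence $z\not\equiv0$, and $r$ is the order of the system. □

Direct differentiation shows that the Lagrange condition $\nabla z_t(u)+\Lambda_t^*c=\mu u$ is equivalent to
$$\dot\xi=Bu,\qquad \dot p=-a_\xi^Tu,\qquad \mu u=B^Tp+a\tag{3}$$
on $[0,t]$, with $\xi(0)=0$ and $p(t)=c$. By Euler's identity, it implies
$$r\,z_t(u)+c\cdot\Lambda_tu=\mu\|u\|_{(t)}^2.\tag{4}$$
For $\mu>0$, eliminating $u$ makes (3) an ordinary differential equation for $(\xi,p)$. A control satisfying (3) with $\mu=0$ is called *singular*.

**Proof of Theorem 1, case d).** Suppose that (iii) holds and (i) fails. Take the model of Lemma 2. Changing the sign of $a$ if necessary, assume that $z$ has a positive maximum on the unit ball. By Lemma 1, some maximizer $u$ satisfies $\Lambda u=0$.

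This control obeys (3) with $c=0$, and $\mu>0$ by (4). Thus $\xi(T)=p(T)=0$. Since $a(t,0)=0$, uniqueness for the terminal value problem gives $\xi\equiv p\equiv0$. Then $u=0$, contradicting $z(u)>0$. □

For the remaining cases it suffices to prove that the set $K$ of the model is nonconvex when $r$ is odd. The next example shows that this depends on more than the parity of $r$.

**Example.** Choose $b,e\in C^\infty[0,4]$ such that $b$ vanishes on $[1,2]\cup[3,4]$, $e$ vanishes on $[0,1]\cup[2,3]$, $b(0)\ne0$, and
$$\int_0^1b^2=1,\qquad\int_1^2e=8,\qquad\int_2^3b^2=3,\qquad\int_3^4e=1.$$
Consider
$$\dot x_1=b(t)u,\qquad\dot x_2=e(t)x_1^3,\qquad x(0)=0,\quad T=4.\tag{5}$$

**Proposition 1.** *The linearization of* (5) *is uncontrollable, but $R_\varepsilon$ is a nondegenerate filled ellipse for every $\varepsilon>0$.*

**Proof.** The linearized second equation is $\dot x_2=0$. Put $s=\int_0^1bu$ and $\sqrt3\,v=\int_2^3bu$. As $u$ runs over the ball, $(s,v)$ fills the disc of radius $\varepsilon$, and
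$$E(u)=\big(s+\sqrt3\,v,\ 8s^3+(s+\sqrt3\,v)^3\big).$$
As a function of $(s,v)$, this is a homeomorphism of the plane. Its second component equals $3(3s+\sqrt3\,v)(s^2+v^2)$. On the circle of radius $\varepsilon$ it therefore coincides with an invertible linear map. So it sends the circle onto an ellipse, and the disc onto the region bounded by that ellipse. □

Here $k=\operatorname{rank}G(0,0)=1$ and $r=3$. Thus analyticity cannot be replaced by smoothness in cases b) and c).

## 3 Extremals of odd order

In this section and the next, $r\ge3$ is odd. For $q\in\mathbf R^k$, the *extremal* $u_q$ is the control obtained by solving (3) with $\mu=1$, $\xi(0)=0$, $p(0)=q$. A priori it may blow up before time $T$. For $\lambda>0$, the substitution
$$(u,\xi,p,\mu)\mapsto(\lambda u,\lambda\xi,\lambda^{r-1}p,\lambda^{r-2}\mu)\tag{6}$$
preserves (3). Hence the controls with $\mu>0$ are precisely the positive multiples of extremals.

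We call $u$ *optimal on $[0,t]$* if
$$z_t(v)\le z_t(u)\quad\text{whenever}\quad\Lambda_tv=\Lambda_tu,\quad\|v\|_{(t)}\le\|u\|_{(t)}.$$
Optimality is inherited by positive multiples and, by concatenation, by shorter initial intervals.

A *loop* on $[0,t]$ is an element of $\ker\Lambda_t$. A model *has nontrivial loops* if, for every $t>0$, some loop satisfies $z_t\ne0$. Since $r$ is odd, such a loop can be chosen with $z_t>0$ and arbitrarily small norm.

**Theorem 2.** *Suppose that a model of odd order has nontrivial loops and that $K$ is convex. Then every extremal exists and is optimal on $[0,T]$. Moreover, for some $c\in\mathbf R^k$, a maximizer of $z(u)+c\cdot\Lambda u$ on the unit ball is singular.*

The following lemma rules out blow-up in limits of optimal extremals.

**Lemma 3.** *Let a sequence of models of odd order $r$ converge, uniformly in their coefficients, to a model with nontrivial loops. Let $q_i\to q$. Suppose that the extremal $u^i$ of the $i$-th model with initial covector $q_i$ exists and is optimal on $[0,T]$. Then so does the extremal $u=u_q$ of the limit model.*

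**Proof.** Suppose first that $u$ exists on $[0,t]$. Then $u^i\to u$ uniformly there. Let $\Lambda_tv=\Lambda_tu$ and $\|v\|_{(t)}<\|u\|_{(t)}$. Since $\Lambda_t$ is onto, there are controls $v^i\to v$ giving the same $\xi(t)$ as $u^i$ in the $i$-th model. Optimality of $u^i$ yields $z_t(v)\le z_t(u)$ in the limit. Any other competitor $v\ne u$ is a limit of the competitors $(1-\theta)v+\theta u$, which have strictly smaller norm than $u$. So $u$ is optimal on $[0,t]$.

Now suppose that the solution blows up at $t_*\le T$. Then $\|u\|_{(t)}\to\infty$ as $t\uparrow t_*$, since otherwise (3) would bound $\xi$ and $p$. The controls
$$v_t=u\,\mathbf 1_{[0,t]}/\|u\|_{(t)}$$
are optimal on $[0,t]$ and tend weakly to zero. Therefore $\Lambda v_t\to0$ and $z(v_t)\to0$.

Take a loop $w$ on $[0,t_*/2]$, extended by zero, with $\|w\|=1/2$ and $z(w)>0$. A correction supported in the same interval and tending to zero changes its endpoint to $\Lambda v_t$. For $t$ near $t_*$, the corrected control contradicts the optimality of $v_t$. □

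**Proof of Theorem 2.** Put
$$h(c)=\max_{\|u\|\le1}\big(z(u)+c\cdot\Lambda u\big).$$
Let $N$ consist of the pairs $(x,c)$ such that $x=\Lambda u$ for a maximizer $u$ in this problem. The function $Z(x)=\max\{s:(x,s)\in K\}$, extended by $-\infty$, is concave and upper semicontinuous. The set $N$ is the graph of the subdifferential of $-Z$. By Minty's theorem [11, Corollary 31.5.1], the map $(x,c)\mapsto x+c$ is a homeomorphism of $N$ onto $\mathbf R^k$.

A maximizer corresponding to $(x,c)$ satisfies (3) with $\mu\ge0$ and $\mu(1-\|u\|)=0$. By (4),
$$\mu=r\,h(c)-(r-1)\,c\cdot x.$$
Thus $\mu$ is a continuous function on $N$, and $N_+=\{\mu>0\}$ is open in $N$.

For $(x,c)\in N_+$ put $\lambda=\mu^{-1/(r-2)}$. By (6), $\lambda u=u_q$, where $q$ is found by solving (3), with multiplier $1$, backwards from $(\lambda x,\lambda^{r-1}c)$. So $q$ is a continuous function of $(x,c)$. It is injective, because $q$ determines $\lambda=\|u_q\|$ and then $x$ and $c$. By invariance of domain, it maps $N_+$ homeomorphically onto an open set $O\subset\mathbf R^k\setminus\{0\}$.

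The set $O$ is also closed in $\mathbf R^k\setminus\{0\}$. Indeed, let $q_i\in O$ and $q_i\to q\ne0$. The extremals $u_{q_i}$ are optimal, so $u_q$ exists on $[0,T]$ by Lemma 3. It is nonzero, since $u_q=0$ would give $B(t)^Tq\equiv0$. The corresponding points of $N$ converge, and their multipliers tend to $\|u_q\|^{2-r}>0$. Hence $q\in O$.

As $|c|\to\infty$, we have $\mu\to\infty$ and, before scaling, $p(0)=c+O(1)$. Therefore $O$ is nonempty, and it meets both half-lines if $k=1$. It follows that $O=\mathbf R^k\setminus\{0\}$. This proves the first assertion, the case $q=0$ being trivial. Since $O$ is not homeomorphic to $\mathbf R^k$, we have $N_+\ne N$, which is the second. □

**Proof of Theorem 1, case c).** Property (i) holds when $k=0$ or $k=n$. So consider a model with $k=1$, odd $r$, $z\not\equiv0$ and convex $K$. Write $B^T=b(t)$ and $a=\xi^{r-1}\gamma(t)$.

We claim that $\xi\equiv0$ along every singular control on any interval $[0,t]$. Otherwise, on a subinterval where $\xi\ne0$, equations (3) give $\gamma=\kappa b$ with $\kappa=-p\,\xi^{1-r}$. They also give $\dot p=(r-1)p\dot\xi/\xi$, so $\kappa$ is constant. By analyticity, $\gamma=\kappa b$ on $[0,T]$. Then $z=\kappa(\Lambda u)^r/r$ with $\kappa\ne0$, and $K$ is a nonconvex arc. This proves the claim.

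If $z_t$ vanished on $\ker\Lambda_t$, every loop on $[0,t]$ would be singular, contrary to the claim. So the model has nontrivial loops, and $h(c)>0$ for all $c$. But the singular maximizer supplied by Theorem 2 has $\xi\equiv0$, which gives $h(c)=0$. □

## 4 Directly actuated systems

In higher dimensions, singular controls can move the state, and we need another obstruction. Cases a) and b) both lead to analytic models with $\operatorname{rank}B(0)=k$. The following result therefore completes the proof of Theorem 1.

**Theorem 3.** *Suppose that a model of odd order has analytic coefficients, $\operatorname{rank}B(0)=k$, and $z\not\equiv0$. Then $K$ is not convex.*

We shall reduce it to *elementary models*. These are defined on $[0,2]$ by
$$B=(I\ \ 0),\qquad a(t,\xi)=t^j\big(\alpha(\xi),\beta(\xi)\big)\not\equiv0,$$
where $j\ge0$ is an integer. When $j=0$, we exclude the case where $\beta=0$ and $\alpha$ is a gradient. Writing $u=(\dot\xi,\sigma)$, we have
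$$z_t(u)=\int_0^ts^j\big(\alpha(\xi)\cdot\dot\xi+\beta(\xi)\cdot\sigma\big)\,ds.$$

**Lemma 4.** *An elementary model of odd order has nontrivial loops. If $|x|<\rho\sqrt t$, then every maximizer of $z_t(u)$ subject to $\Lambda_tu=x$, $\|u\|_{(t)}\le\rho$ has norm $\rho$ and is a positive multiple of an extremal.*

**Proof.** If $\beta\not\equiv0$, take a loop passing through a point where $\beta\ne0$, and vary $\sigma$. If $\beta\equiv0$ and $j=0$, take a closed curve on which $\alpha$ has nonzero circulation. If $\beta\equiv0$ and $j\ge1$, take a path from $0$ with $J=\int\alpha\cdot d\xi\ne0$. Traverse it quickly near time $t/3$, and return along it quickly near time $2t/3$. Then $z_t$ is close to $\big((t/3)^j-(2t/3)^j\big)J\ne0$.

For the second assertion, the constraint on the norm is strictly feasible. So a maximizer satisfies (3) with $\mu\ge0$ and $\mu(\rho-\|u\|_{(t)})=0$. Suppose $\mu=0$. Then
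$$p(s)=-s^j\alpha(\xi(s)),\qquad\beta(\xi(s))=0,\tag{7}$$
and (4) gives
$$r\,z_t(u)=t^j\alpha(x)\cdot x.\tag{8}$$
Since $\beta_\xi\dot\xi=0$, the adjoint equation gives $\dot p\cdot\dot\xi=-s^j\dot\xi\cdot\alpha_\xi\dot\xi$. Comparing this with the derivative of (7), we obtain $j\,\alpha(\xi)\cdot\dot\xi=0$ almost everywhere. Thus both sides of (8) vanish if $j\ge1$.

Consequently, for every $j$, moving along the segment from $0$ to $x$ with $\sigma=0$ gives the value $z_t(u)$, whatever the parametrization. Traverse this segment at constant speed on $[\delta,t]$, where $|x|^2/(t-\delta)<\rho^2$. On $[0,\delta]$, use a small loop with positive $z_\delta$. This feasible control is strictly better than $u$. Hence $\mu>0$. □

**Lemma 5.** *In an elementary model of odd order, some extremal fails to exist or fails to be optimal on $[0,2]$.*

**Proof.** Suppose the contrary. Let $W$ be the set of $q$ for which $u_q$ is nonconstant on $[0,1]$. We have $u_q(0)=(q,0)$. Substitution in (3) shows that this constant control is an extremal exactly when
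$$\beta(q)=0,\qquad(j+r-1)\alpha(q)=\alpha_\xi(q)^Tq.$$
These equations are homogeneous. Thus $W$ is open, $W=-W$, and $0\notin W$.

By the Cauchy–Schwarz inequality, the continuous map
$$\Psi(q)=\Lambda_1u_q/\|u_q\|_{(1)}$$
sends $W$ into the open unit ball of $\mathbf R^k$. It is onto: for $|x|<1$ the problem of Lemma 4 with $t=\rho=1$ has a maximizer, by weak compactness, and that maximizer is a normalized nonconstant extremal.

To prove injectivity, let $\Psi(q)=\Psi(q')$ and $\lambda=\|u_q\|_{(1)}/\|u_{q'}\|_{(1)}$. On $[0,1]$, the optimal controls $u_q$ and $\lambda u_{q'}$ have the same endpoint and norm, and hence the same value of $z_1$. So the control equal to $\lambda u_{q'}$ on $[0,1]$ and to $u_q$ on $(1,2]$ is optimal on $[0,2]$. Since $|\Lambda_2u_q|<\sqrt2\,\|u_q\|_{(2)}$, Lemma 4 shows that it is a multiple of an extremal.

Extremals of an elementary model are analytic in time. Therefore $\lambda u_{q'}=u_q$ on $[0,1]$. By (6), $u_q$ satisfies the Lagrange condition with both multipliers $1$ and $\lambda^{r-2}$. Hence $(1-\lambda^{r-2})u_q\in\operatorname{Im}\Lambda_1^*$, a space of constant controls. This forces $\lambda=1$, and evaluation at time $0$ gives $q=q'$.

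By invariance of domain, $W$ is homeomorphic to a ball, and so is contractible. An odd continuous map $S^{i-1}\to W$ therefore extends to the upper hemisphere of $S^i$, and then to the lower one by oddness. Starting from $S^0$, we obtain an odd continuous map $S^k\to W\subset\mathbf R^k\setminus\{0\}$. This contradicts the Borsuk–Ulam theorem. □

**Proof of Theorem 3.** Suppose that $K$ is convex. After a linear change of $\xi$ and an orthogonal change of $u$, we have $B(0)=(I\ \ 0)$.

If $a(0,\xi)=B(0)^T\nabla Q(\xi)$ for a form $Q$ of degree $r$, take this $Q$. Otherwise take $Q=0$. Put
$$\tilde a(t,\xi)=a(t,\xi)-B(t)^T\nabla Q(\xi).$$
Replacing $a$ by $\tilde a$ subtracts $Q(\Lambda_tu)$ from $z_t$. It changes neither optimality nor the values on loops. It also preserves the extremals, with $p$ replaced by $p+\nabla Q(\xi)$.

If $\tilde a\equiv0$, then $K$ is the graph of the nonzero form $Q$ over an ellipsoid, and is not convex. So $\tilde a$ has a first nonzero Taylor term in $t$, say of degree $j$. As $\tau\downarrow0$, the models
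$$\big(B(\tau s),\ \tau^{-j}\tilde a(\tau s,\xi)\big),\qquad0\le s\le2,\tag{9}$$
converge to an elementary model. The substitution $v(s)=\tau u(\tau s)$ identifies loops and optimal controls of $(B,\tilde a)$ with those of (9). With covector $\tau^{-j}p(\tau s)$, it identifies solutions of (3) having $\mu=\tau^{j+1}$ with extremals of (9).

By Lemma 4, the limit model has a loop on $[0,1]$ with $z_1\ne0$. A small correction makes it such a loop for (9). Hence the original model has nontrivial loops. By Theorem 2, all its extremals exist and are optimal, and by (6) the same holds for (9). Lemma 3 transfers this property to the elementary model. This contradicts Lemma 5. □

## 5 Application to linear algebra

For $M\in\mathbf C^{n\times n}$, consider the value set
$$D_\varepsilon=\{\det(I+M\Delta):\Delta\in\mathbf R^{n\times n},\ \|\Delta\|_F\le\varepsilon\}.$$
Polyak [1, Theorem 4] proved that it is convex for small $\varepsilon$ if $M$ is not a complex multiple of a real matrix. This is the regular case. Here regularity is not necessary, and the exceptions can be listed.

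**Theorem 4.** *If $M=\zeta W$, where $\zeta\notin\mathbf R$ and $W$ is real of rank at least three, then $D_\varepsilon$ is nonconvex for all small $\varepsilon>0$. For every other $M$, it is convex for all small $\varepsilon$. If $n\le2$, it is convex for every $M$ and every $\varepsilon$.*

**Proof.** For $n=1$ the set is a segment. Let $n=2$. We use the supporting line method familiar from numerical ranges; see [5]. After a translation and a rotation of the plane, the map becomes
$$\Delta\mapsto\big(\ell_1(\Delta),\ \ell_2(\Delta)+\kappa\det\Delta\big),\qquad\kappa=|\det M|,$$
with $\ell_1,\ell_2$ linear. Vertical sections of its image are intervals, being continuous images of convex sets.

Split $\Delta=\Delta_++\Delta_-$ orthogonally into conformal and anticonformal parts. Each part ranges over a plane. With $s_\pm=\|\Delta_\pm\|_F^2$, we have $2\det\Delta=s_+-s_-$. Any linear functional of the image thus has the form
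$$\langle C_+,\Delta_+\rangle+\langle C_-,\Delta_-\rangle+c(s_+-s_-).$$
For fixed $s_\pm$, its maximum is
$$\|C_+\|_F\sqrt{s_+}+\|C_-\|_F\sqrt{s_-}+c(s_+-s_-).$$
This is concave on the triangle $s_\pm\geq0$, $s_++s_-\le\varepsilon^2$. So the optimal pairs $(s_+,s_-)$ form a convex set. The optimal directions of each $\Delta_\pm$ form a point or a circle. Hence the set of maximizers is connected, and every exposed face of $\operatorname{conv}D_\varepsilon$ lies in $D_\varepsilon$. Since the vertical sections are intervals, $D_\varepsilon$ is convex.

For general $n$, Polyak's theorem leaves only the case $M=\zeta W$ with $W$ real. If $\zeta$ is real, $D_\varepsilon$ is an interval. Otherwise, the singular value decomposition lets us assume $W=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_1\ge\dots\ge\sigma_n\ge0$. If $\operatorname{rank}W\le2$, only the upper left $2\times2$ block of $\Delta$ matters, and the preceding case applies.

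Let $\sigma_3>0$. Then
$$\det(I+M\Delta)=1+\zeta\,\Lambda\Delta+\zeta^2z(\Delta)+O(\|\Delta\|_F^3),$$
where
$$\Lambda\Delta=\operatorname{Trace}W\Delta,\qquad 2z(\Delta)=(\Lambda\Delta)^2-\sum_{i,l}\sigma_i\sigma_l\Delta_{il}\Delta_{li}.$$
In the real basis $\zeta,\zeta^2$ of $\mathbf C$, this has the form (2) after subtracting $1$. On the unit ball of $\ker\Lambda$ we have $2z\le\sigma_1\sigma_2$. On the other hand, the matrix
$$\Delta=\operatorname{diag}\big(\tfrac{\cos\theta}{\sqrt2},\tfrac{\cos\theta}{\sqrt2},\sin\theta,0,\dots,0\big)$$
has norm one and gives
$$2z=\sigma_1\sigma_2\cos^2\theta+\sqrt2\,(\sigma_1+\sigma_2)\sigma_3\sin\theta\cos\theta.$$
This exceeds $\sigma_1\sigma_2$ for small $\theta>0$. By Lemma 1, $D_\varepsilon$ cannot be convex along any sequence $\varepsilon\downarrow0$. □

## 6 Conclusions

For the systems of Theorem 1, the convexity principle accounts for every instance of convexity at small energy. Proposition 1 shows that this fails for general smooth systems, and Theorem 4 lists the exceptions for the determinant.

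We have not settled analytic systems of odd order with $2\le k<n$ and $\operatorname{rank}G(0,x^0)<k$. Theorem 2 still applies to their models when these have nontrivial loops. What is missing is a substitute for Lemma 4, which excludes singular maximizers.
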